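# Linear simulations for comparing smooth deterministic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic nodes allow a chain graph to describe feed-forward networks, additive models and deep Gaussian processes. This paper determines when one such network can compute what another computes. Both may be any acyclic combination of linear nodes and nodes with unknown smooth functions. For generic functions in the first, the second can smoothly compute the same output on an open set if and only if it has a *linear simulation* of the first. This is a finite condition of linear algebra, under which each node carries a fixed linear combination of the original nodes. The criterion gives the exact depth needed at each fan-in, whatever the size. Deciding it is complete for the existential theory of the reals, and deciding whether it holds at some common width is impossible. When it fails, approximation requires weights or derivatives that grow as a power of the inverse error.

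## 1 Introduction

A graphical model for learning stands for a family of distributions. A basic question about two diagrams is therefore whether the family of one lies inside the family of the other. The answer says when a model is misspecified, and it orders the space that structure learning searches. For Bayesian networks, inclusion can always be exhibited by a short sequence of arc additions and reversals (Chickering, 2002). A similar transformation theorem holds for chain graphs (Peña, Sonntag, & Nielsen, 2014).

Buntine (1995) set up chain graphs so that they could contain deterministic nodes, and in this way brought neural networks into the same language. His Lemma 6 deletes such nodes by passing their arcs on, and he observes that the structure of the network is lost in the process. Independence statements among the observed variables do not capture that structure, so the results above cannot compare these models. The same diagrams now underlie compositional approximation theory (Mhaskar, Liao, & Poggio, 2017) and deep Gaussian process priors (Finocchio & Schmidt-Hieber, 2021; Perlino et al., 2026).

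The closest work describes the functions of a single diagram by differential equations, an approach going back to Ostrowski (1920). Farhoodi et al. (2019) characterize the functions of a binary tree with distinct inputs. Filom, Kording, and Farhoodi (2020) obtain necessary equations for general networks, and prove sufficiency for trees and further examples. Beloshapka (2018) constructs the equations for bivariate analytic functions built from univariate functions and addition. A second line of work identifies networks within a class having a specified activation (Fefferman, 1994; Vlačić & Bölcskei, 2019; Grillo & Montúfar, 2026). I know of no earlier structural criterion for inclusion between arbitrary diagrams.

This paper gives such a criterion for generic smooth functions and local computation. The second network may have any size and wiring, and its functions may depend in any way on those of the first. Theorem 1, the main result, shows that two operations account for everything it can achieve: forming linear combinations of the original nodes, and solving the original equations. The comparison of nonlinear models thus becomes a form of linear network coding (Ahlswede et al., 2000). Over finite alphabets, by contrast, linear codes do not suffice even to transmit the inputs (Dougherty, Freiling, & Zeger, 2005).

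The proof constructs a partial derivative with respect to a hidden node of the first network that can be applied to the nodes of the second. Two ideas in it are borrowed. Varying a superposition to obtain a linear superposition is classical (Vitushkin & Henkin, 1967). The use of field derivations and differential forms to exploit algebraic independence follows Ax (1971).

Section 2 defines the networks, and Section 3 defines linear simulations and shows that they suffice. Section 4 constructs the derivatives, and Section 5 proves the criterion. Examples concerning depth and computational complexity follow in Section 6. Section 7 treats learning with a network that fails the criterion.

## 2 Deterministic networks

**Definition 1** *A deterministic network is a finite directed acyclic graph with an ordered list of output nodes. The nodes without parents are the inputs $x_1,\dots,x_n$. Every other node is either linear, with value $h_u=\sum_{p\in parents(u)}c_{up}h_p$, or free, with value $h_u=f_u(h_p:p\in parents(u))$. All values are real. The fan-in of a node is its number of parents. A network is plain if it has no linear nodes.*

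A layer of a neural network consists of linear nodes followed by free nodes of fan-in one. An additive model has the opposite order.

Throughout, $G$ and $H$ have the same inputs and the same number of outputs. The weights of $G$ are fixed real numbers, and no node of $G$ is constant for all choices of its functions $f=(f_v)$. Its output map is denoted $F$. The weights of $H$ range over a given closed semialgebraic set $W$, so they may be fixed, adjustable or tied. We say that $H$ *computes* $F$ on an open set if some choice of its weights and functions has output $F$ there. Each function need only be defined near the values it receives. *Smooth* means $C^\infty$.

These networks enter a chain graph in two ways. The outputs may form the mean of a Gaussian chain component, as in Figure 4 of Buntine (1995), and then the conditional distribution determines $F$. Alternatively, $F$ may be the sum of the log potentials of a conditional undirected network. It then matters only up to a function of the shaded variables, and one adds to the output of $H$ a free node having those variables as parents. In both cases, comparing the models reduces to comparing networks.

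Let $V$ be the set of inputs and free nodes of $G$, let $h=(h_u)_{u\in V}$, and let $e_u$ be the unit vectors of $\mathbb R^V$. Every node $u$ of $G$ has value $a_u\cdot h$, where $a_u=e_u$ for $u\in V$ and $a_u=\sum_p c_{up}a_p$ for linear $u$.

The *jet* $J^r(f,x)$ lists the partial derivatives of orders $1,\dots,r$ of every $f_v$, taken at the point where $f_v$ is evaluated on input $x$. The first derivatives are called *slopes*. Genericity will mean that a certain nonzero polynomial in the jet does not vanish. The next lemma shows that this holds almost surely under a standard prior. It allows functions to be shared, as with an activation function or a node repeated by a plate.

**Lemma 1** *Draw the $f_v$ from centered Gaussian processes with covariance $\exp(-|z-z'|^2/2)$. The draws are independent, except that nodes with distinct argument lists $(a_p:p\in parents(v))$ may share a draw. If $x$ is independent of $f$ and has a density, then $J^r(f,x)$ has a density for every $r$.*

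**Proof** Visit the free nodes in topological order, revealing at each the value and the derivatives up to order $r$. Suppose that $x$ and the numbers revealed so far have a joint density. Then any given nonzero linear form in the earlier values is almost surely nonzero. So the next node evaluates its function at a point where that function has not yet been evaluated.

Finitely many derivatives of the process at distinct points form a nondegenerate Gaussian vector, because the spectral density is positive and the functions $\omega^\alpha e^{i\omega\cdot z}$ are linearly independent. The newly revealed numbers therefore have a conditional density. □

## 3 Linear simulations

Given numbers $\lambda=(\lambda_{vp})$, one for each arc into a free node of $G$, put

$$\nu_v(\lambda)=e_v-\sum_{p\in parents(v)}\lambda_{vp}a_p .$$

When $\lambda$ is the list of slopes, this is the linearization of the equation defining $v$. For a set $\Sigma$ of free nodes, define

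$$T(\Sigma)=\operatorname{span}\{e_v,a_p: v\in\Sigma,\ p\in parents(v)\},\qquad N_\lambda(\Sigma)=\operatorname{span}\{\nu_v(\lambda):v\in\Sigma\}.$$

Thus $T(\Sigma)$ is spanned by the quantities occurring in the equations of $\Sigma$, and $N_\lambda(\Sigma)\subseteq T(\Sigma)$. By acyclicity, the $\nu_v(\lambda)$ and the unit vectors of the inputs form a unitriangular basis of $\mathbb R^V$.

**Definition 2** *A linear simulation of $G$ by $H$ consists of weights $c\in W$, a vector $\gamma_w\in\mathbb R^V$ for each node $w$ of $H$, and a set $\Sigma_w$ of free nodes of $G$ for each free node $w$ of $H$. With $S_w=\operatorname{span}\{\gamma_p:p\in parents(w)\}$, the following must hold for some $\lambda$.*

- *(S1) If $w$ is an input or output of $H$, and $u$ is the corresponding node of $G$, then $\gamma_w=a_u$.*
- *(S2) If $w$ is linear, then $\gamma_w=\sum_p c_{wp}\gamma_p$.*
- *(S3) If $w$ is free, then $\gamma_w\in S_w+T(\Sigma_w)$.*
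- *(S4) If $w$ is free, then $T(\Sigma_w)\subseteq S_w+N_\lambda(\Sigma_w)$.*

*When one exists, $H$ simulates $G$.*

Informally, node $w$ carries $\gamma_w\cdot h$. By (S4) it receives enough information to solve the equations of $\Sigma_w$. By (S3) it passes on a linear combination of what it then knows.

For an example, let $G$ be the plain network

$$u=f_u(x_1,x_2),\qquad v=f_v(x_3,x_4),$$
$$o_1=f_1(u,x_5),\quad o_2=f_2(v,x_6),\quad o_3=f_3(u,v,x_5,x_7),\quad o_4=f_4(u,v,x_6,x_7),$$

with outputs $o_1,\dots,o_4$. Deleting either hidden node raises the fan-in to five. The following simulation has a single hidden node and keeps the fan-in at four.

| Node of $H$ | Parents | $\gamma$ | $\Sigma$ |
|---|---|---|---|
| $w$ | $x_1,x_2,x_3,x_4$ | $e_u+e_v$ | $u,v$ |
| $o_1$ | $x_1,x_2,x_5$ | $e_{o_1}$ | $u,o_1$ |
| $o_2$ | $x_3,x_4,x_6$ | $e_{o_2}$ | $v,o_2$ |
| $o_3$ | $w,o_1,x_5,x_7$ | $e_{o_3}$ | $o_1,o_3$ |
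| $o_4$ | $w,o_2,x_6,x_7$ | $e_{o_4}$ | $o_2,o_4$ |

Here $o_3$ solves the equation of $o_1$ for $u$, and then subtracts to find $v$.

**Lemma 2** *Given a linear simulation, there is a nonzero polynomial $P$ such that (S4) holds whenever $P(\lambda)\ne0$. Let $f$ be $C^r$, with $1\le r\le\infty$. If the slopes at $x_0$ satisfy $P\neq0$, then $H$ computes $F$ near $x_0$ with $C^r$ functions, and each node $w$ has value $\gamma_w\cdot h$. The same holds on all of $\mathbb R^n$ if the gradients of the $f_v$ are everywhere sufficiently close to a fixed $\lambda$ with $P(\lambda)\ne0$.*

**Proof** Fix a free node $w$ and write $T=T(\Sigma_w)$. Condition (S4) is equivalent to $(S_w\cap T)+N_\lambda(\Sigma_w)=T$. Choose $s_1,\dots,s_d\in S_w\cap T$ that complete the $\nu_v(\lambda)$, $v\in\Sigma_w$, to a basis of $T$ for the given $\lambda$. They do so for every $\lambda$ at which a certain determinant is nonzero. Let $P$ be the product of these determinants over $w$.

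On the dual space $T^*$ define

$$\Psi(\xi)=\Big(\xi(s_1),\dots,\xi(s_d),\ \big(\xi(e_v)-f_v(\xi(a_p):p\in parents(v))\big)_{v\in\Sigma_w}\Big).$$

For $\xi_x(a)=a\cdot h(x)$ we have $\Psi(\xi_x)=(s_1\cdot h(x),\dots,s_d\cdot h(x),0)$. The components of the derivative of $\Psi$ at $\xi_{x_0}$ are the $s_i$ and the $\nu_v$ at the actual slopes. Hence $\Psi$ has a local $C^r$ inverse.

Assume inductively that each parent $p$ of $w$ carries $\gamma_p\cdot h$. The values $s\cdot h$, $s\in S_w$, are linear functions of the parents. So $\xi_x$ is a $C^r$ function of the parents, and by (S3) so is $\gamma_w\cdot h$. Conditions (S1) and (S2) handle the inputs, outputs and linear nodes.

Under the last hypothesis, $\Psi$ is an invertible linear map plus a map with small Lipschitz constant. It is then a global diffeomorphism, by the contraction principle. □

## 4 Derivatives with respect to hidden nodes

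For the converse, we must extract vectors $\gamma_w$ from a nonlinear computation. The ordinary gradient of a node of $H$ has only $n$ coordinates, so one more is needed for each free node of $G$.

The construction uses formal power series. Let $\Bbbk$ be a field containing $\mathbb R$, and let $\mathbb K$ be the fraction field of $\Bbbk[[x_1,\dots,x_n]]$. For $g\in\mathbb K$, write $dg=(\partial_1g,\dots,\partial_ng)$. A *vector field* is a $\mathbb K$-linear combination of the $\partial_i$. Spans in this section are over $\mathbb K$.

**Lemma 3** *Let $t\in\mathbb K$ with $dt\neq0$. Call a sequence $(u_j)_{j\ge1}$ in $\mathbb K$ transverse if some vector field $X$ has $Xt=1$ and $Xu_j=0$ for all $j$. Then $(t^j)_{j\ge1}$ is not in the span of the transverse sequences.*

**Proof** Assume $\partial_1t\ne0$, and put $\partial_t=(\partial_1t)^{-1}\partial_1$ and $Y_i=\partial_i-(\partial_it)\partial_t$ for $i\ge2$. These fields form the basis dual to $dt,dx_2,\dots,dx_n$. They commute, since their brackets annihilate $t,x_2,\dots,x_n$. Let $\mathcal D$ be the ring of differential operators in $Y_2,\dots,Y_n$ with coefficients in $\mathbb K$. It is left Noetherian, since its associated graded ring is a polynomial ring over a field.

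Suppose that $t^j=\sum_{i=1}^s b_iu_{ij}$ for all $j\geq1$, where $X_it=1$ and $X_iu_{ij}=0$. Then $X_i=\partial_t-A_i$ with $A_i\in\mathcal D$, so $\partial_tu_{ij}=A_iu_{ij}$. Define $B_l\in\mathcal D^s$ by

$$B_{0,i}=b_i/t,\qquad B_{l+1,i}=\dot B_{l,i}+B_{l,i}A_i ,$$

where the dot applies $\partial_t$ to the coefficients. Induction on $l$ gives

$$\partial_t^{\,l}\,t^{j-1}=\sum_iB_{l,i}u_{ij}.$$

The left module $\mathcal D^s$ is Noetherian, so $B_m=\sum_{l<m}C_lB_l$ for some $m\geq1$ and some $C_l\in\mathcal D$. Since $Y_it=0$, the operator $C_l$ acts on powers of $t$ as multiplication by its coefficient $c_l$ of order zero. Hence

$$\partial_t^{\,m}\varphi=\sum_{l<m}c_l\,\partial_t^{\,l}\varphi\qquad\text{for }\varphi=1,t,t^2,\dots$$

Taking $\varphi=1,\dots,t^{m-1}$ in turn shows that every $c_l$ is zero. Then $\varphi=t^m$ gives $m!=0$, a contradiction. □

For the rest of this section, the $f_v$ are formal series over $\Bbbk$ without constant terms, and their coefficients are jointly algebraically independent over $\mathbb R$. They define series $h_u$ at the nodes of $G$. Put

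$$\lambda_{up}=(\partial_pf_u)(h_q:q\in parents(u))\in\mathbb K .$$

Every $dh_u$ is nonzero. Indeed, the linear part of $h_u$ is a real polynomial expression in the linear coefficients of $f$, and it is not identically zero because $u$ is not always constant.

**Lemma 4** *Let $v$ be a free node of $G$, and let $t=\sum_{p\in parents(v)}\ell_ph_p$ with real $\ell_p$ and $dt\ne0$. There is a derivation $\delta$ of $\mathbb K$ with the following properties.*

- *(a) It vanishes on $\Bbbk$ and on the inputs.*
- *(b) For each free node $u$ of $G$, $\ \delta h_u=1_{u=v}+\sum_p\lambda_{up}\,\delta h_p$.*
- *(c) Suppose $dq_1,\dots,dq_k$ are linearly independent and their span does not contain $dt$. If $dg=\sum_i\beta_i\,dq_i$, then $\delta g=\sum_i\beta_i\,\delta q_i$.*

**Proof** In characteristic zero, any assignment of values on a transcendence basis of $\Bbbk$ over $\mathbb R$ extends to a derivation of $\Bbbk$ vanishing on $\mathbb R$. Let derivations act on series coefficient by coefficient. For each $j\ge1$ there is then such a derivation $D_j$ with

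$$(D_jf_v)(z)=\Big(\sum_p\ell_pz_p\Big)^j,\qquad D_jf_u=0\quad(u\ne v).$$

It extends to $\mathbb K$, commutes with every $\partial_i$, and annihilates the inputs. The chain rule for formal series gives, for free $u$,

$$D_jh_u=1_{u=v}\,t^j+\sum_p\lambda_{up}D_jh_p. \tag{1}$$

By Lemma 3, there is a $\mathbb K$-linear functional $\Lambda$ on sequences that vanishes on every transverse sequence and takes the value $1$ on $(t^j)_j$. Define

$$\delta g=\Lambda\big((D_jg)_{j\ge1}\big).$$

This is a derivation vanishing on the inputs, and Equation (1) gives (b).

For (c), choose a vector field $X$ with $Xt=1$ and $Xq_i=0$ for all $i$. Exterior differentiation gives $\sum_id\beta_i\wedge dq_i=0$. Contracting with $X$ gives $\sum_i(X\beta_i)\,dq_i=0$, so $X\beta_i=0$. Next apply $D_j$ to the identity for $dg$:

$$d(D_jg)=\sum_i(D_j\beta_i)\,dq_i+\sum_i\beta_i\,d(D_jq_i).$$

Contracting with $X$ and using $X\beta_i=0$ yields

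$$X\Big(D_jg-\sum_i\beta_iD_jq_i\Big)=0 .$$

The sequence in parentheses is therefore transverse. Applying $\Lambda$ proves (c). The case $k=0$ shows that $\delta$ vanishes on $\Bbbk$, which completes (a). □

**Lemma 5** *Suppose weights $c$ in $\Bbbk$, and formal series over $\Bbbk$ without constant terms, give $H$ the same outputs as $G$. Then (S1)–(S4) have a solution over $\mathbb K$ with these weights.*

**Proof** Let $g_w$ be the series at node $w$ of $H$. For free $w$, define

$$Q_w=\operatorname{span}\{dg_p:p\in parents(w)\},$$
$$\Sigma_w=\{v\text{ free in }G: dh_p\in Q_w\text{ for all }p\in parents(v)\}.$$

For each free node $v$ of $G$, choose a real combination $t_v$ of its parents such that $dt_v\ne0$, and $dt_v\notin Q_w$ whenever $v\notin\Sigma_w$. This is possible because each of these finitely many requirements excludes a proper subspace of coefficient vectors. Let $\delta_v$ be the derivation that Lemma 4 gives for $t_v$. Define $\Gamma:\mathbb K\to\mathbb K^V$ by

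$$\Gamma(g)=\sum_{i=1}^n(\partial_ig)\,e_{x_i}+\sum_{v\text{ free}}(\delta_vg)\,\nu_v(\lambda),$$

and put $\gamma_w=\Gamma(g_w)$.

The map $\Gamma$ is $\Bbbk$-linear, which gives (S2), and $\Gamma(x_i)=e_{x_i}$. For a free node $u$ of $G$, the ordinary chain rule and Lemma 4(b) give

$$\Gamma(h_u)=\nu_u(\lambda)+\sum_p\lambda_{up}\Gamma(h_p).$$

By induction, $\Gamma(h_u)=a_u$ at every node of $G$. This gives (S1).

Now fix a free node $w$ of $H$. Choose $q_1,\dots,q_k$ among the series of its parents so that their differentials form a basis of $Q_w$. If $dg=\sum_i\beta_i\,dq_i$, then

$$\Gamma(g)-\sum_i\beta_i\Gamma(q_i)=\sum_{v\text{ free}}\Big(\delta_vg-\sum_i\beta_i\delta_vq_i\Big)\nu_v(\lambda).$$

By Lemma 4(c), the terms with $v\notin\Sigma_w$ vanish. Hence

$$dg\in Q_w\quad\Longrightarrow\quad\Gamma(g)\in S_w+N_\lambda(\Sigma_w).$$

Taking $g=g_w$ gives (S3). Taking $g=h_v$ and $g=h_p$, for $v\in\Sigma_w$ and $p\in parents(v)$, gives (S4). □

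## 5 Model inclusion

A compactness argument converts Lemma 5 into a statement about finitely many derivatives of real functions.

**Theorem 1** *For every pair $G,H$ there are an integer $r\ge1$ and a nonzero real polynomial $P$ with the following property. Let $f$ be $C^r$ and let $P(J^r(f,x_0))\ne0$.*

- *(a) If $H$ simulates $G$, then $H$ computes $F$ near $x_0$ with functions as smooth as $f$. Each node of $H$ carries a linear combination of the nodes of $G$, with coefficients independent of $f$ and $x_0$.*
- *(b) Otherwise, no choice of weights in $W$ and $C^r$ functions for $H$ gives an output whose derivatives of orders $1,\dots,r$ at $x_0$ equal those of $F$.*

**Proof** Part (a) is Lemma 2. For (b), suppose that no pair $r,P$ has the stated property. We construct a simulation.

Expand each node function about its evaluation point and drop the constant term. Each Taylor coefficient of an output, of degree $l\geq1$, is then a fixed polynomial in the weights and the node coefficients of degrees at most $l$. It is the polynomial given by composing formal series.

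Introduce a constant symbol for every Taylor coefficient of every free node of $G$ and $H$, and for every weight of $H$. Consider the following first-order sentences:

1. all sentences true in the ordered field $\mathbb R$, with a name for each real number;
2. the sentence $c\in W$;
3. equality of each output coefficient of $H$ with that of $G$;
4. the sentence $P\ne0$, for each nonzero real polynomial $P$ in the coefficients of the $f_v$.

Every finite subset is satisfiable in $\mathbb R$. To see this, multiply together the polynomials that occur, take $r$ at least as large as every Taylor degree that occurs, and use the failure of (b) for this pair. By the compactness theorem, all the sentences hold in a real closed field $\Bbbk\supseteq\mathbb R$. There the coefficients of the $f_v$ are algebraically independent over $\mathbb R$. Lemma 5 gives a solution of (S1)–(S4) over $\mathbb K$ whose weights satisfy the formula defining $W$.

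Order $\Bbbk[[x]]$ by the sign of the coefficient of the lowest monomial in graded lexicographic order. This extends the order of $\Bbbk$ to $\mathbb K$, and the solution remains a solution in the real closure of $\mathbb K$. For the given sets $\Sigma_w$, the existence of a solution with $c\in W$ is a first-order sentence with real parameters. By the Tarski–Seidenberg transfer principle (Bochnak, Coste, & Roy, 1998), such a sentence holds in $\mathbb R$ if it holds in a real closed extension. So $H$ simulates $G$. □

No rank or genericity condition is imposed on the functions of $H$. Since $r$ is finite, the theorem also applies at any given $x_0$ to almost every choice of polynomials $f_v$ of a given degree at least $r$.

**Corollary 1** *Draw $f$ as in Lemma 1. If $H$ simulates $G$, then almost surely $H$ computes $F$ smoothly near almost every point. Otherwise, almost surely it does so on no nonempty open set.*

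*Moreover, with no sharing of functions, $H$ simulates $G$ if and only if it computes $F$ smoothly on all of $\mathbb R^n$ for a nonempty open set of smooth $f$. Here openness refers to the uniform distance between gradients.*

**Proof** By Lemma 1 and Fubini's theorem, almost surely $P(J^r(f,x))\ne0$ for almost every $x$. Theorem 1 gives the first two claims.

Lemma 2 gives one direction of the last claim. For the other, fix $x_0$ and any $f$ in the open set. Add to each $f_v$ a small polynomial vanishing at its evaluation point, multiplied by a cutoff equal to one near that point. The evaluation points do not move, and the jets range over an open set. Some perturbation therefore has $P\ne0$, and Theorem 1 applies. □

Part (b) extends to further kinds of node. Call a family of smooth functions *parametric* if its Taylor coefficients are fixed real polynomials in finitely many numbers $\theta$, which may depend on the function and the point. Products, sigmoid units and softmax units are examples. If $W$ is unrestricted, then (b) still holds, for suitable $r$ and $P$, when each linear node of $H$ is replaced by a node from a given parametric family.

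To prove this, use the $\theta$ as constant symbols in the compactness argument. At such a node $w$, the expression $D_jg_w$ is its chain rule term plus a $\mathbb K$-linear combination of the $D_j\theta_l$, with coefficients independent of $j$. Since $\delta_v\theta_l=0$, each $\delta_v$ obeys the ordinary chain rule at $w$. So (S2) holds there with weights in $\mathbb K$, and the rest of the proof is unchanged.

## 6 Examples of the criterion

### 6.1 Depth and fan-in

The *depth* of a network is the largest number of free nodes on a directed path. We determine the least depth needed to simulate $G$ when free nodes have fan-in at most $k$. The number of nodes, the linear nodes and their weights are unrestricted.

Call $u\in V\setminus\Sigma$ a *feeder* of $\Sigma$ if $(a_p)_u\ne0$ for some parent $p$ of a node of $\Sigma$. Put

$$\rho(\Sigma)=\dim T(\Sigma)-|\Sigma| .$$

Since $T(\Sigma)$ contains $\mathbb R^\Sigma$, this is the dimension of $T(\Sigma)\cap\mathbb R^{V\setminus\Sigma}$. It is the rank of the weights entering $\Sigma$ from its feeders.

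**Theorem 2** *Fix $k\ge1$. Let $U_0$ be the inputs of $G$. Obtain $U_{j+1}$ by adding to $U_j$ every set $\Sigma$ of free nodes that has $\rho(\Sigma)\le k$ and all its feeders in $U_j$.*

*Some network of depth at most $j$, with free nodes of fan-in at most $k$, simulates $G$ if and only if $a_o$ is supported in $U_j$ for every output $o$. In that case, one such network computes $F$ on all of $\mathbb R^n$ for every smooth $f$. For rational weights, the sets $U_j$ can be found in polynomial time.*

**Proof** Suppose the nodes of $U_j$ have been computed at depth at most $j$, and $\Sigma$ is added at the next step. Linear nodes can supply a basis of $T(\Sigma)\cap\mathbb R^{V\setminus\Sigma}$. Every node of $\Sigma$ is a smooth function of these $\rho(\Sigma)$ values, by substitution. This computes $U_{j+1}$ globally at depth at most $j+1$. It is also a simulation, with $\Sigma_w=\Sigma$ and $\lambda=0$.

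Conversely, take a simulation. For a free node $u$ of $G$, let $\mu_u(a)$ be the coefficient of $\nu_u(\lambda)$ when $a$ is expanded in the unitriangular basis of Section 3. It is a polynomial in $\lambda$, and at $\lambda=0$ it is the $u$ coordinate of $a$. By Lemma 2 we may therefore choose $\lambda$ so that (S4) holds and $\mu_u(a_p)\ne0$ whenever $(a_p)_u\ne0$.

At every free node, (S3) and (S4) give $\gamma_w\in S_w+N_\lambda(\Sigma_w)$. At every linear node $\gamma_w\in S_w$, and $\mu_u$ vanishes at the inputs. Tracing backward gives

$$\mu_u(\gamma_q)\ne0\quad\Longrightarrow\quad u\in\Sigma_{w'}\text{ for a free }w'\text{ that is }q\text{ or an ancestor of }q. \tag{2}$$

Let $d(w)$ be the largest number of free nodes on a path ending at $w$. We show by induction that $\Sigma_w\subseteq U_{d(w)}$. Condition (S4) gives $\rho(\Sigma_w)\le\dim S_w\le k$. If $u$ is a free feeder of $\Sigma_w$, then $\mu_u$ is nonzero on $T(\Sigma_w)$ and zero on $N_\lambda(\Sigma_w)$. By (S4), $\mu_u(\gamma_q)\ne0$ for a parent $q$ of $w$. By (2) and the induction hypothesis, $u\in U_{d(w)-1}$, as required. Applying (2) at the outputs finishes the converse.

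Finally, $\rho$ is submodular. The sets $\Sigma$ containing a given node and having all feeders in $U_j$ are specified by explicit implications "$v\in\Sigma$ implies $u\in\Sigma$". A submodular function can be minimized over such a family in polynomial time (Grötschel, Lovász, & Schrijver, 1988). The recursion stabilizes within $|V|$ steps. □

There are countably many diagrams $H$ with unrestricted weights. By Corollary 1, Theorem 2 therefore gives, almost surely, the least depth of any smooth network of this fan-in computing $F$ on any open set.

For plain $G$, a node enters $U_{j+1}$ when at most $k$ nodes of $U_j$ separate it from the inputs. This is the recursion that Cong and Ding (1994) use to group a given circuit into look-up tables. Their optimum is over groupings of that circuit. For generic smooth nodes it is also the optimum over all smooth networks.

As another example, take $d\geq2$ inputs and $L$ layers of $d$ units, the last layer being the output. Let the weight matrices be invertible with no zero entry, and draw one common activation as in Lemma 1. For $k<d$, the set $U_j$ consists of the inputs and the first $j$ layers. Indeed, a set $\Sigma$ with feeders in $U_j$ that reaches beyond layer $j+1$ must contain all of that layer. Its values are functions of $\rho(\Sigma)$ numbers for every activation, including the identity, so $\rho(\Sigma)\ge d$. Thus $L$ nonlinear layers are almost surely necessary, even with unlimited width and arbitrary smooth functions of $d-1$ variables as units.

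### 6.2 Networks with fixed wiring

When the arcs of $H$ are prescribed, linear combinations matter. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals. For a plain network $G$, let $G^{(m)}$ replace each node by $m$ copies, each receiving all copies of the original parents.

**Theorem 3** *(a) Let $G$ have rational weights, and let $W$ be given by a quantifier-free formula with integer coefficients. Deciding whether $H$ simulates $G$ is $\exists\mathbb R$-complete, even for plain networks with at most one hidden layer.*

*(b) No algorithm decides, for plain $G$ and $H$, whether $H^{(m)}$ simulates $G^{(m)}$ for some $m$.*

**Proof** For membership in $\exists\mathbb R$, guess the sets $\Sigma_w$. Then quantify existentially over $c$, $\lambda$, the $\gamma_w$, and the coefficients witnessing (S3) and (S4).

For the lower bounds, let $\mathcal M$ be a matroid of rank $d$ on a set $E$. An *$m$-representation* consists of real $m\times dm$ matrices $A_e$ such that, for every $I\subseteq E$, the rows of the $A_e$ with $e\in I$ have rank $m\operatorname{rank}(I)$. The existence of a $1$-representation is $\exists\mathbb R$-hard for $d=3$ (Kim, de Mesmay, & Miltzow, 2023). The existence of an $m$-representation for some $m$ is undecidable (Kühne & Yashfe, 2022).

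We adapt the index coding construction of El Rouayheb, Sprintson, and Georghiades (2010). The inputs are $x_1,\dots,x_d$ and $y_e$ for $e\in E$. A *demand* names a set of known inputs and one wanted input. There are three kinds:

1. knowing $x_1,\dots,x_d$, want $y_e$, for each $e$;
2. knowing $y_e$ for $e\in B$, want $x_i$, for each basis $B$ and each $i$;
3. knowing $y_{e'}$ for $e'\in C\setminus\{e\}$, want $y_e$, for each circuit $C$ and each $e\in C$.

For each demand, $G$ has an output whose only parent is the wanted input. The network $H$ has $|E|$ hidden nodes, each reading every input. For each demand it has an output reading the known inputs and all hidden nodes. For $d=3$, these networks have polynomial size. It remains to show that $H^{(m)}$ simulates $G^{(m)}$ exactly when $\mathcal M$ has an $m$-representation.

Given a representation, let the hidden nodes carry the components of $y_e-A_ex$. Every output can then recover all copies of its wanted input linearly. Taking $\Sigma_w$ to consist of the corresponding output of $G^{(m)}$ gives a simulation.

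Given a simulation, use Lemma 2 to choose $\lambda$ so that the $m\times m$ matrix of slopes of each demand is invertible. Project onto the input coordinates along the span of all the $\nu_v(\lambda)$. By (S3) and (S4), each projected vector lies in the span of the projected vectors of its parents. Let $Z$ be the span of the projected hidden vectors, so $\dim Z\le m|E|$. Modulo $Z$, the wanted coordinates of each demand lie in the span of its known coordinates.

The first kind of demand forces $Z$ to have a basis consisting of the components of $y_e-A_ex$, for some matrices $A_e$. The second says that the rows belonging to each basis have rank $dm$. The third says that the rows belonging to an element of a circuit lie in the span of those belonging to its other elements. Passing to a maximal independent subset of $I$ now gives rank $m\operatorname{rank}(I)$. □

Unless $\mathrm{NP}=\exists\mathbb R$, inclusion between deterministic networks therefore cannot always be exhibited by polynomially many efficiently checkable graph transformations, as it can for Bayesian networks.

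## 7 Learning with the wrong network

Place the inputs and observations on a plate of $N$ cases, with the node functions outside it. A learner fitting $H$ needs only an approximation to $F$. Theorem 1 limits approximation as well, because its obstruction involves finitely many derivatives.

**Theorem 4** *Suppose $H$ does not simulate $G$, and take $r,P$ from Theorem 1. Let $f$ be $C^{r+1}$, and let the open ball $U$ contain a point $x_0$ with $P(J^r(f,x_0))\ne0$. There are $b,\kappa>0$, depending on these data, with the following property. If $M\ge1$ bounds the weights of $H$ and all derivatives of orders $1,\dots,r+1$ of its $C^{r+1}$ functions, then its output $\hat F$ satisfies*

$$\|F-\hat F\|_{L^2(U)}\ \ge\ bM^{-\kappa}.$$

**Proof** Compare the derivatives of $F$ and $\hat F$ of orders $1,\dots,r$ at $x_0$. Let $\eta(M)$ be the least distance between them, capped at $1$, over weights in $W$ and jets for $H$ with entries bounded by $M$. By compactness and Theorem 1(b), $\eta(M)>0$. The function $\eta$ is semialgebraic and nonincreasing. Semialgebraic functions grow at most polynomially (Bochnak et al., 1998), so $\eta(M)\ge b_1M^{-\kappa_1}$.

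On a fixed closed ball about $x_0$, the derivatives of $F-\hat F$ of order $r+1$ are at most $b_2M^{\kappa_2}$, by the chain rule. Apply Taylor's theorem on a ball of small radius $\sigma\le1$, together with the equivalence of norms on polynomials of degree at most $r$. This gives

$$\|F-\hat F\|_{L^2(U)}\ \ge\ \sigma^{r+n/2}\big(b_3\eta(M)-b_4M^{\kappa_2}\sigma\big).$$

Take $\sigma$ to be a sufficiently small constant multiple of $M^{-\kappa_1-\kappa_2}$. □

Suppose the inputs have a density bounded below on $U$, and the observations are Gaussian with mean $F$. Every fit obeying the bound $M$ then has excess squared error at least a constant times $M^{-2\kappa}$, however large the plate is.

## 8 Conclusion

For generic smooth nodes, whether one deterministic network can locally compute another is settled by a finite problem in linear algebra. When only depth and fan-in are constrained, merging nodes is optimal, and the optimum can be found efficiently. When the wiring is prescribed, linear codes and the solution of equations also enter, and no further operation is needed.

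The results have limits. A simulation that solves equations may work only locally, unless the gradients are nearly constant. The proof gives no explicit value of $r$. Some smoothness in $H$ is necessary, since continuous univariate functions and addition represent every continuous function on a cube (Kolmogorov, 1957). Nothing is claimed when the functions of $G$ are special, such as fixed sigmoids, or when hidden nodes are stochastic.
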